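# Active ε-greedy from One Exponential Moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active ε-greedy is a contextual bandit method that explores only the actions proposed by empirically good policies. Bietti, Agarwal and Langford bound its regret by $\tilde O(T^{1/3})$ under Massart noise and a bounded disagreement coefficient. We give a short proof of this bound from a single elementary lemma, without invoking any concentration theorem. The proof recovers the dependence on every parameter and improves one logarithmic factor. For the probability guarantee we double the algorithm's confidence threshold. Some correction is necessary: with the constants originally printed, we exhibit an instance with linear regret.

## 1 Introduction

How much analysis does it take to show that ε-greedy can safely ignore implausible actions?

A contextual bandit learner must try actions in order to learn their losses. Trying all of them uniformly, as ε-greedy does, leads to regret of order $T^{2/3}$ (Langford and Zhang, 2008). In their largely empirical study, Bietti et al. (2021) propose *active ε-greedy*, which explores an action only if some policy with small estimated loss selects it, and charges the maximal loss to all other actions. Their main theoretical result is the following.

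**Theorem 1 (informal; Bietti et al., 2021, Theorems 1 and 8).** *Under Massart noise and a bounded disagreement coefficient, active ε-greedy with a tuned $\epsilon$ has expected regret $\tilde O(T^{1/3})$, conditionally on an event of high probability.*

The original proof, which is the only one we know, relates three empirical losses through two applications of Freedman's inequality. It then establishes a bias lemma, an induction showing that optimal actions are retained, and a slow rate. A quadratic inequality turns the slow rate into a fast one, and the regret is finally decomposed action by action. Foster et al. (2018, 2020) obtain related disagreement-based bounds, but for other algorithms and under realizability, so their results do not imply Theorem 1.

We replace the five preparatory results by one lemma, using two observations. First, if each unexplored action is assigned its *true* loss, the resulting estimator is exactly unbiased, whatever the algorithm has discarded. One exponential moment then accounts for the randomness of both the data and the actions. Second, a fast rate is needed only in expectation. Markov's inequality applied to this moment shows that optimal actions are retained, and Jensen's inequality gives the fast rate directly.

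The ingredients have precedents. Comparing imputed labels with true ones, and noting that the bias favors the optimal predictor, is standard in active learning (Dasgupta et al., 2007; Hsu, 2010), including with importance weights (Huang et al., 2015; Yan et al., 2018). Huang et al. also cite a note, *A simplified treatment of oracular CAL*, which we have not seen. Our moment calculation is the one behind Theorem 1 of Beygelzimer et al. (2011). Obtaining fast rates by absorbing a variance term into the mean is also well established (Zhang, 2006; van Erven et al., 2015; Liang et al., 2015), and we use the disagreement coefficient as Bietti et al. do. Our contributions are the shorter argument built from these ideas and the correction to the threshold.

### 1.1 Organization of the paper

- Section 2 fixes the model and the algorithm.
- Section 3 contains the entire proof. The formal statement is Theorem 4.
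- Section 4 compares that statement with the original.
- Appendix A, which the proof does not use, shows that the printed threshold is too small.

## 2 Contextual Bandit Setup

### 2.1 Learning Setting

The pairs $(x_t,\ell_t)\in\mathcal X\times[0,1]^K$ are i.i.d. In round $t$ the learner sees $x_t$, draws an action $a_t\in[K]$, and sees $\ell_t(a_t)$. Let $\Pi$ be a class of $N<\infty$ policies $\pi:\mathcal X\to[K]$, and let $\pi^*$ minimize $L(\pi):=\mathbb E[\ell(\pi(x))]$ over $\Pi$. Write

$$
r(\pi):=L(\pi)-L(\pi^*),\qquad \rho(\pi):=P(\pi(x)\ne\pi^*(x)),
$$

so that $0\le r(\pi)\le\rho(\pi)\le1$. The regret is

$$
R_T:=\sum_{t=1}^T X_t,\qquad X_t:=\ell_t(a_t)-\ell_t(\pi^*(x_t)).
$$

Let $\mathcal F_n$ be generated by $(x_t,\ell_t,a_t)_{t\le n}$, and put $\mathbb E_t:=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

### 2.2 Algorithm and Definitions

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and set $B:=K/\epsilon$.

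> **Algorithm 1: active ε-greedy.** Start with $\hat L_0\equiv0$ and $\Delta_1=0$. In round $t=1,2,\dots$:
>
> 1. Let $\pi_t$ minimize $\hat L_{t-1}$, breaking ties by a fixed rule. Set
> $$V_t:=\{\pi\in\Pi:\hat L_{t-1}(\pi)\le\hat L_{t-1}(\pi_t)+\Delta_t\},\qquad A_t:=\{\pi(x_t):\pi\in V_t\}.$$
> 2. Draw $a_t\sim p_t$, where $p_t$ gives mass $\epsilon/K$ to each action of $A_t\setminus\{\pi_t(x_t)\}$ and the remaining mass to $\pi_t(x_t)$.
> 3. Set $\hat L_t(\pi):=\frac1t\sum_{s\le t}\hat\ell_s(\pi(x_s))$, where
> $$\hat\ell_t(a):=\begin{cases}\ell_t(a)\,\mathbb 1\{a_t=a\}/p_t(a),&a\in A_t,\\ 1,&a\notin A_t.\end{cases}$$

This is the method analyzed by Bietti et al., who compute the same set $A_t$ by one constrained minimization per action. Note that $p_t(a)\ge1/B$ for all $a\in A_t$.

**Threshold.** For $n\ge1$ and $\kappa\in\{1,2\}$, define

$$
e_n:=\frac1n\log\frac{2Nn(n+1)}{\delta},\qquad
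\Delta_{n+1}:=\kappa\Big[(\sqrt{2B}+1)\sqrt{e_n}+(B+3)e_n\Big].
$$

The printed threshold has $\kappa=1$, and the corrected one has $\kappa=2$. Treating $Be_n\le1$ and $Be_n>1$ separately shows that both satisfy

$$
\min\{1,\Delta_{n+1}\}\le14\sqrt{Be_n}.\tag{1}
$$

Finally, define the events on which the optimal action is retained:

$$
G_n:=\{\pi^*(x_t)\in A_t\text{ for all }t\le n\}\in\mathcal F_n,\qquad G:=\bigcap_{n\ge1}G_n.
$$

## 3 Theoretical Analysis

We prove one lemma and apply it twice, with different values of its parameter $\mu$.

### 3.1 Correctness

**Lemma 2 (Exponential moment).** *Fix $n\ge1$ and $\mu\ge B$. There is an $\mathcal F_n$-measurable variable $Z\ge0$ with $\mathbb E\exp(Z)\le N$ such that, on $G_n$, every $\pi\in\Pi$ satisfies*

$$
r(\pi)\le\hat L_n(\pi)-\hat L_n(\pi^*)+\frac{2B\rho(\pi)}{\mu}+\frac{\mu Z}{n}.\tag{2}
$$

*Proof.* Let $\bar\ell_t(a):=\hat\ell_t(a)$ for $a\in A_t$, and $\bar\ell_t(a):=\ell_t(a)$ otherwise. Given $\mathcal F_{t-1}$, $x_t$ and $\ell_t$, each $\bar\ell_t(a)$ lies in $[0,B]$ and has mean $\ell_t(a)$, so its second moment is at most $B$. The difference

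$$
d_t(\pi):=\bar\ell_t(\pi(x_t))-\bar\ell_t(\pi^*(x_t))
$$

vanishes when the two policies agree at $x_t$. Since $(y-z)^2\le y^2+z^2$ for $y,z\ge0$,

$$
|d_t(\pi)|\le B,\qquad \mathbb E_t\,d_t(\pi)=r(\pi),\qquad \mathbb E_t\,d_t(\pi)^2\le2B\rho(\pi).
$$

The inequality $\exp(u)\le1+u+u^2$, valid for $u\le1$, gives

$$
\mathbb E_t\exp\Big(-\frac{d_t(\pi)}\mu\Big)\le1-\frac{r(\pi)}\mu+\frac{2B\rho(\pi)}{\mu^2}\le\exp\Big(-\frac{r(\pi)}\mu+\frac{2B\rho(\pi)}{\mu^2}\Big).
$$

Define

$$
Z:=\max_{\pi\in\Pi}\ \sum_{t=1}^n\Big(\frac{r(\pi)-d_t(\pi)}\mu-\frac{2B\rho(\pi)}{\mu^2}\Big).
$$

By iterated conditioning, the exponential of each of these $N$ sums has mean at most one, so $\mathbb E\exp(Z)\le N$. The sum for $\pi^*$ is zero, so $Z\ge0$.

We always have $\bar\ell_t\le\hat\ell_t$, with equality on $A_t$. On $G_n$ this gives $\frac1n\sum_{t\le n}d_t(\pi)\le\hat L_n(\pi)-\hat L_n(\pi^*)$, and (2) follows from the definition of $Z$. ∎

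**Corollary 3.** *If $\kappa=2$, then $P(G)\ge1-\delta/2$.*

*Proof.* Take $\mu=B+\sqrt{2B/e_n}$. On $G_n\cap\{Z\le ne_n\}$, inequality (2) for $\pi_{n+1}$ gives

$$
\hat L_n(\pi^*)-\hat L_n(\pi_{n+1})\le\frac{2B}\mu+\mu e_n\le2\sqrt{2Be_n}+Be_n\le\Delta_{n+1},
$$

so $\pi^*\in V_{n+1}$ and $G_{n+1}$ holds. By Markov's inequality,

$$
P(G_n\setminus G_{n+1})\le N\exp(-ne_n)=\frac{\delta}{2n(n+1)}.
$$

Since $G_1$ always holds, summing over $n$ proves the claim. ∎

### 3.2 Regret Analysis

**Noise and disagreement.** The Massart condition with parameter $\tau>0$ is

$$
\tau\rho(\pi)\le r(\pi)\quad\text{for all }\pi\in\Pi.\tag{M}
$$

The disagreement region and coefficient (see Hanneke, 2014) are

$$
\mathrm{DIS}(s):=\{x:\pi(x)\ne\pi^*(x)\text{ for some }\pi\in\Pi\text{ with }\rho(\pi)\le s\},\qquad
\theta:=\sup_{s>0}\frac{P(x\in\mathrm{DIS}(s))}{s}.
$$

**Theorem 4.** *Assume (M). Let $T\ge2$ and $\Lambda:=\log(TN/\delta)$. For either value of $\kappa$ and every event $\mathcal E\subseteq G$ of positive probability,*

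$$
\mathbb E[R_T\mid\mathcal E]\le\frac{C}{P(\mathcal E)}\left(\frac{K\log N}{\tau\epsilon}\log T+\frac\theta\tau\sqrt{\epsilon KT\Lambda}\right),\tag{3}
$$

*where $C$ is an absolute constant. For a suitable $\epsilon\in(0,1]$,*

$$
\mathbb E[R_T\mid\mathcal E]\le\frac{C}{P(\mathcal E)}\cdot\frac1\tau(\theta K\Lambda)^{2/3}(T\log T)^{1/3}.\tag{4}
$$

*In particular, for $\kappa=2$ the event $\mathcal E=G$ has probability at least $1-\delta$, and both bounds hold with $C/P(\mathcal E)\le2C$.*

*Proof.* If $\rho\equiv0$, the regret is almost surely zero. Otherwise $N\ge2$, $\tau\le1$ and $\theta\ge1$. Fix a round $t=n+1$ with $2\le t\le T$, and note that $\log N\le ne_n\le2\Lambda$.

*The retained policies are good.* Apply Lemma 2 with $\mu=4B/\tau$. By (M), the term $2B\rho(\pi)/\mu$ is at most $r(\pi)/2$. Since $\hat L_n(\pi^*)\ge\hat L_n(\pi_t)$, on $G_n$ we obtain

$$
r(\pi)\le2\big(\hat L_n(\pi)-\hat L_n(\pi_t)\big)+w_t,\qquad w_t:=\frac{8BZ}{\tau n}.
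$$

Thus $r(\pi_t)\le w_t$. By (M), (1) and $\min\{1,y\}\le\sqrt y$, every $\pi\in V_t$ also satisfies

$$
\rho(\pi)\le\min\Big\{1,\frac{2\Delta_t+w_t}\tau\Big\}\le\frac{28\sqrt{Be_n}}\tau+\sqrt{\frac{w_t}\tau}=:s_t.
$$

Jensen's inequality gives $\mathbb EZ\le\log N$ and $\mathbb E\sqrt{w_t}\le\sqrt{\mathbb Ew_t}$, so

$$
\mathbb Ew_t\le\frac{8B\log N}{\tau n},\qquad \mathbb Es_t\le\frac{44}\tau\sqrt{\frac{B\Lambda}n}.\tag{5}
$$

*Regret in one round.* On $G_n$, we have $A_t=\{\pi^*(x_t)\}$ unless $x_t\in\mathrm{DIS}(s_t)$. The radius $s_t$ is $\mathcal F_n$-measurable, so the exploration indicator $I_t:=\mathbb 1\{a_t\ne\pi_t(x_t)\}$ satisfies $\mathbb E_tI_t\le\epsilon\theta s_t$ on $G_n$. Moreover,

$$
X_t\le\ell_t(\pi_t(x_t))-\ell_t(\pi^*(x_t))+I_t,\qquad X_t^2\le\mathbb 1\{\pi_t(x_t)\ne\pi^*(x_t)\}+I_t.
$$

With $u_t:=w_t+\epsilon\theta s_t$, it follows that

$$
\mathbb E_tX_t\le u_t\quad\text{and}\quad\mathbb E_tX_t^2\le u_t/\tau\qquad\text{on }G_{t-1}.\tag{6}
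$$

*Summing over rounds.* By (5),

$$
U:=\sum_{t=2}^T\mathbb Eu_t\le\frac{8K\log N}{\tau\epsilon}(1+\log T)+\frac{88\,\theta}\tau\sqrt{\epsilon KT\Lambda}.
$$

Let $M:=\sum_{t=2}^T\mathbb 1_{G_{t-1}}(X_t-\mathbb E_tX_t)$. Martingale increments are orthogonal, so (6) gives $\mathbb EM^2\le U/\tau$. On $G$, it also gives $R_T\le1+\sum_{t=2}^Tu_t+|M|$. The right side is nonnegative everywhere, so

$$
P(\mathcal E)\,\mathbb E[R_T\mid\mathcal E]\le1+U+\sqrt{U/\tau}\le2U+2/\tau.
$$

The term $2/\tau$ is absorbed by the first term of (3), which proves that bound.

*Choosing $\epsilon$.* Let $\epsilon_0:=\big(K\Lambda\log^2T/(\theta^2T)\big)^{1/3}$. If $\epsilon_0\le1$, substitute $\epsilon=\epsilon_0$ in (3) and use $\log N\le\Lambda$ to get (4). Otherwise take $\epsilon=1$. On $G$ we have $X_t\le\mathbb 1\{x_t\in\mathrm{DIS}(s_t)\}$ for $2\le t\le T$, so (5) gives

$$
P(\mathcal E)\,\mathbb E[R_T\mid\mathcal E]\le1+\frac{88\,\theta}\tau\sqrt{KT\Lambda}\le\frac{89\,\theta}\tau\sqrt{\epsilon_0KT\Lambda},
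$$

which is again (4). The last assertion of the theorem follows from Corollary 3. ∎

## 4 Discussion and Takeaways

**Comparison with the original statement.** Theorem 4 gives both bounds of Theorem 8 of Bietti et al. (2021), under the same assumptions on the data and the policy class. In the first term of (3), $\log N$ replaces their $\log(TN/\delta)$.

The regret bounds also cover their exact threshold and conditioning event. On $G_n$, the two deviation bounds defining that event add up to give $\hat L_n(\pi^*)-\hat L_n(\pi)\le\Delta_{n+1}$ for all $\pi$. Their event is therefore contained in $G$, as their Lemma 4 records.

**Conditioning.** Both their event and $G$ depend on future rounds, so conditioning on them can change the law of $(x_t,\ell_t)$. The original proof does not account for this. The second-moment bound on $M$ does.

**The threshold.** The one assertion we do not recover is that the good event has probability $1-\delta$ when $\kappa=1$. That assertion is false, because the original application of Freedman's inequality omits constant factors. Appendix A shows that no other choice of event repairs it. We have not tried to find the smallest valid $\kappa$. The correction does not affect the experiments of Bietti et al., where the threshold has a tunable constant.

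## Appendix A. The Printed Threshold Is Too Small

Take $K=100$, $\epsilon=1$, a single context, and the $100$ constant policies. The losses are deterministic: $\ell(1)=0.895$ and $\ell(a)=0.9$ for $a\ge2$. Then (M) holds with $\tau=0.005$, and $\theta=1$.

**Proposition 5.** *Let $\kappa=1$. For every sufficiently small $\delta$ there is an $m$ such that, for all $T>m$ and every event $\mathcal E$ with $P(\mathcal E)\ge1-\delta$,*

$$
\mathbb E[R_T\mid\mathcal E]\ge0.005\,\delta\,(T-m).
$$

For fixed $\delta$, this contradicts an $O(\sqrt{T\log T})$ bound as $T\to\infty$.

*Proof.* Put $\lambda:=\log(1/\delta)$ and $m:=\lceil26000\lambda\rceil$. Limits below are taken as $\delta\to0$. Let $F$ be the event that $1\notin A_t$ for all $t>m$. We always have $R_T\ge0$, and $R_T\ge0.005(T-m)$ on $F$. It therefore suffices to show $P(F)\ge2\delta$, since then $P(F\cap\mathcal E)\ge\delta$.

Write $Y_n(a):=\sum_{t\le n}\hat\ell_t(a)$ and $b_n:=n\Delta_{n+1}$. Then $a\in A_{n+1}$ exactly when $Y_n(a)-\min_{a'}Y_n(a')\le b_n$. The sequence $b_n$ increases, $b_n/n$ decreases, and

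$$
\frac{b_m}m\to\frac{\sqrt{200}+1}{\sqrt{26000}}+\frac{103}{26000}<0.098.
$$

So for small $\delta$ we have $b_n\le0.098\,n$ for all $n\ge m$.

*A tilted law.* Call round $t$ *tilted* if $t\le m$ and $A_t=[K]$. Define a law $Q$ under which, in tilted rounds, actions $1$ and $2$ are drawn with probabilities $0.0106$ and $0.0094$ instead of $0.01$. Everything else is unchanged, including the weights $1/p_t(a)$ used by the algorithm.

Let $\tilde Y_n(a):=\sum_{t\le n}\mathbb E_Q[\hat\ell_t(a)\mid\mathcal F_{t-1}]$, and let

$$
H:=\{|Y_n(a)-\tilde Y_n(a)|\le b_n/200\text{ for all }n\ge1\text{ and all }a\}.
$$

The maximal Azuma–Hoeffding inequality states that a martingale started at zero, with increments bounded by $c$, leaves $[-y,y]$ within $k$ steps with probability at most $2\exp(-y^2/(2kc^2))$. Here $c=100$, and $b_n\ge\sqrt{2^j(\lambda+j)}$ for $2^j\le n<2^{j+1}$. A union bound over actions and over $j$ gives

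$$
Q(H^c)\le200\sum_{j\ge0}\exp\Big(-\frac{\lambda+j}{1.6\cdot10^9}\Big)\to0.
$$

*On $H$, every round is tilted or has $A_t=\{2,\dots,K\}$.* Round $1$ is tilted. Suppose the claim holds through round $n$. In these rounds, the conditional $Q$-means of $\hat\ell_t(a)$ are:

| | $a=1$ | $a=2$ | $a\ge3$ |
|---|---|---|---|
| tilted round | $0.9487$ | $0.846$ | $0.9$ |
| other round | $1$ | $0.9$ | $0.9$ |

For $1\le s\le n$ we thus have $Y_s(1)-Y_s(2)\ge0.1\,s-0.01\,b_s$, so $1\in A_{s+1}$ forces $s\le10.1\,b_s$. This has two consequences:

- Action $1$ can belong to $A_{n+1}$ only if $n<m$, because $10.1\cdot0.098<1$.
- At most $1+10.1\,b_n\le11\,b_n$ of the first $n$ rounds are tilted. Hence, for $a\ge2$ and any $a'$,
$$Y_n(a)-Y_n(a')\le0.054\cdot11\,b_n+0.01\,b_n<b_n,$$
so $a\in A_{n+1}$.

Together these prove the claim for round $n+1$. In particular $H\subseteq F$.

*Returning to $P$.* The log-likelihood ratio $\log(dQ/dP)$ is a sum of $m$ uniformly bounded terms, each with conditional $Q$-mean at most

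$$
0.0106\log1.06+0.0094\log0.94<3.7\cdot10^{-5}.
$$

These means total at most $0.962\lambda+1$, and the sum of the conditionally centered terms has variance $O(\lambda)$. By Chebyshev's inequality, $Q(\log(dQ/dP)\le0.97\lambda)\to1$. Therefore

$$
P(F)\ge P(H)\ge(1-o(1))\,\delta^{0.97}\ge2\delta
$$

for all sufficiently small $\delta$. ∎
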